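# An Elementary Proof of Existence of Optimal Campaigns for SI Information Epidemics on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kandhway and Kuri studied the joint choice of seeds and time-varying recruitment rates for a Susceptible-Infected information epidemic on degree classes. They derived the existence of an optimum from Cesari's theorem. We give a short, self-contained proof that needs no general existence theorem and no weak compactness. One inequality, obtained from $1-e^{-z}\le z$, shows that the controls may be taken bounded and that maximizing sequences are then Cauchy in $L^1$. The costs are even, increasing on $[0,\infty)$ and strictly convex, and they satisfy a growth condition weaker than the superlinearity used in the original proof. The original statement omits any growth condition, and we show by example that it is false without one. The same inequality replaces Pontryagin's Maximum Principle in the proof of their structural results: optimal controls are non-increasing when the effectiveness of control is non-increasing, and they are convex if, in addition, costs are quadratic, the effectiveness is convex and the spreading rate is non-increasing. For given seeds, it also yields uniqueness of the optimal control without their smallness condition.

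## I. Introduction

A campaigner who wants a message to reach many people by a deadline must decide whom to inform at the start, and how much effort to spend on each group afterwards. Kandhway and Kuri [1] posed this as an optimal control problem. The message spreads as a Susceptible-Infected (SI) epidemic, nodes are grouped by degree, and a separate control recruits the susceptible nodes of each group at a convex cost.

Their analysis rests on the theorem that an optimal campaign exists [1, Thm. III.1]. They then describe the shape of the optimal controls [1, Thm. IV.2] and prove uniqueness when the rates or the horizon are small enough [1, Thm. IV.3].

This paper gives a simpler proof of the existence theorem and obtains the other two results by the same method. *Once the seeds are fixed, the final informed fraction is a concave function of the non-negative controls*, and its supporting hyperplanes can be written down explicitly. An optimal control can therefore be found in the same way as the nearest point of a closed convex set in a Hilbert space.

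### A. Related Work and Our Contribution

The three results of [1] use three different tools. Existence is obtained by checking seven hypotheses of Cesari's theorem [2, Ch. 3]. The structural results come from differentiating the conditions of Pontryagin's Principle, as they also do in [3]. Uniqueness comes from a theorem on two-point boundary value problems with a small Lipschitz constant; the related result in [4] needs a short deadline. Decreasing optimal advertising was found earlier in the Bass model by Horsky and Simon [5], and was studied on networks by Fibich and Golan [6].

The usual alternative to Cesari's theorem is the direct method, which needs weak compactness and weak lower semicontinuity. Soga [7] avoids weak lower semicontinuity in Tonelli's variational problem by discretizing time. Our argument uses none of these devices.

The ideas that we combine have earlier sources. The reduction of the uncontrolled degree-based SI model to one scalar equation is standard [8, Sec. 17.10]. Lee, Tenneti and Eun [9] use the logarithm of the susceptible fraction to make SI dynamics monotone and concave. Rantzer and Bernhardsson [10] observed that trajectories of convex-monotone systems are convex in the input; see also [11]. The calculation behind Lemma III.1 is the one in Mangasarian's sufficiency theorem [12], carried out in logarithmic variables. Its weights are the products of adjoint and state variables whose derivative is computed in [1, App. C]. The Cauchy argument is modeled on the proof of the projection theorem [13, Thm. 4.10], and the passage from strict convexity to strong convergence in $L^1$ is the theme of [14]. We have not found these ideas applied to the problem of [1].

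The **contributions of this paper** are as follows. We prove existence for the joint seed and control problem from a single inequality. The only analytic facts required are Picard's theorem for a scalar equation, compactness in finite dimensions, and the completeness of $L^1$.

We also correct the statement. The proof in [1] needs superlinear costs, which its assumptions do not guarantee, and Proposition III.1 is a counterexample to the theorem as printed. Our theorem covers every superlinear cost allowed in [1], including the quadratic costs of its experiments, and some costs of linear growth.

Finally, the same inequality gives the structural results, under the monotonicity and convexity hypotheses of [1] but without differentiability assumptions. For given seeds it gives uniqueness on every horizon. We do not treat the convergence of the numerical algorithm of [1] or its fixed-budget variant.

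## II. System Model and Problem Formulation

### A. The Controlled SI Epidemic

Let $\mathbb K$ be a finite set of positive integer degrees with largest element $K$. All sums run over $\mathbb K$, and integrals without limits run over the campaign period $[0,T]$. The degree distribution $p_k$ and the excess degree weights $q_k$ are non-negative, with $\sum p_k=1$ and $\sum q_k\le1$. In [1], $q_k=(k+1)p_{k+1}/\sum_l lp_l$.

The spreading rate $\beta(t)$ and the effectiveness of control $\gamma(t)$ are non-negative, bounded and measurable. We put
$$\gamma_M=\sup_t\gamma(t),\qquad L=\exp\Big(K\int\beta\,dt\Big).$$

The informed fraction $i_k$ and the susceptible fraction $s_k=1-i_k$ of class $k$ obey
$$\dot i_k=\beta k s_k\sum_l q_li_l+\gamma u_ks_k,\qquad i_k(0)=i_{0k}. \tag{1}$$
Here $u=(u_k)$ is the control and $i_0\in[0,1]^{\mathbb K}$ is the seed. The net reward is $J=R-C$, where
$$R(u,i_0)=\sum_kp_ki_k(T),\qquad C(u)=\sum_k\int g_k(u_k)\,dt .$$
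Given a seed budget $B\in[0,1]$, the *joint problem* is
$$\text{maximize } J(u,i_0)\quad\text{over admissible pairs with }\sum_kp_ki_{0k}=B. \tag{2}$$

**Definition 1.** A pair $(u,i_0)$ is *admissible* if $u$ is real-valued and measurable, $C(u)<\infty$, and (1) has an absolutely continuous solution on $[0,T]$.

This excludes only controls whose reward is $-\infty$ or undefined. As in [1], no sign constraint is imposed. Controls that agree almost everywhere are identified.

**Assumption 1.** Each $g_k:\mathbb R\to\mathbb R$ is even, vanishes at $0$, and is increasing and strictly convex on $[0,\infty)$.

This combines Assumptions 1 and 2 of [1] and is in force throughout. It makes $g_k$ positive away from $0$ and Lipschitz on bounded intervals. It also gives $g_k(r)\ge g_k(1)|r|$ for $|r|\ge1$, so controls of finite cost are integrable.

### B. Logarithmic Variables

For an admissible pair, define
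$$x_k(t)=\int_0^t\Big(\beta k\sum_lq_li_l+\gamma u_k\Big)d\tau .$$
Equation (1) says that $\dot s_k=-\dot x_ks_k$. Hence
$$s_k=(1-i_{0k})e^{-x_k}\ge0. \tag{3}$$

**Lemma II.1.** *A control $u\ge0$ of finite cost is admissible with every seed. Its trajectory is unique, $x_k\ge0$, and each $s_k$ is non-increasing with values in $[0,1]$.*

*Proof:* Write $x_k=k\theta+v_k$, where $v_k(t)=\int_0^t\gamma u_k\,d\tau$ is non-decreasing. By (3), system (1) is equivalent to the scalar equation
$$\dot\theta=\beta\sum_lq_l\big(1-(1-i_{0l})e^{-l\theta-v_l}\big),\qquad\theta(0)=0. \tag{4}$$
For $\theta\ge0$, the right side lies in $[0,\beta]$ and is $K\beta$-Lipschitz in $\theta$. Picard iteration from $\theta=0$ therefore gives a non-decreasing solution on $[0,T]$. It is unique because the right side is locally Lipschitz on $\mathbb R$. The remaining claims follow from (3). ∎

## III. Existence of a Solution

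We attach to each admissible pair the non-negative functions
$$w(t)=\Big(\sum_kkp_ks_k(T)\Big)\exp\Big(\int_t^T\beta\sum_kkq_ks_k\,d\tau\Big),$$
$$m_k(t)=p_ks_k(T)+\int_t^T\beta wq_ks_k\,d\tau. \tag{5}$$
The functions $w$ and $\sum_kkm_k$ have the same derivative and the same value at $T$, so
$$w=\sum_kkm_k. \tag{6}$$
If $u\ge0$, then $s_k\le1$ gives $w(t)\le K\exp(K\int_t^T\beta\,d\tau)$. Multiplying by $\beta$ and integrating, we get
$$0\le m_k\le1+\int\beta w\,dt\le L. \tag{7}$$

The next lemma says that $\gamma m_k$ bounds the return on extra effort in class $k$, however large the change of control.

**Lemma III.1.** *Let $(u,i_0)$ and $(\tilde u,\tilde i_0)$ be admissible with $u\ge0$, and put $\delta=\max_k|\tilde i_{0k}-i_{0k}|$. If $\delta=0$ or $\tilde u\ge0$, then*
$$R(\tilde u,\tilde i_0)-R(u,i_0)\le\sum_k\int\gamma m_k(\tilde u_k-u_k)\,dt+L\delta, \tag{8}$$
*where the $m_k$ belong to the base pair $(u,i_0)$.*

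*Proof:* See Appendix A. ∎

For existence, very intense campaigning must cost more than it can return.

**Assumption 2.** There is $M>0$ such that $g_k(M)\ge\gamma_MLM$ for all $k$.

This holds whenever $g_k(r)/r\to\infty$ as $r\to\infty$ for every $k$, which is the growth used in [1, App. A, item 7]. It also holds if all these limits merely exceed $\gamma_ML$.

**Theorem III.1.** *Under Assumptions 1 and 2, every seed has an optimal control with values in $[0,M]^{\mathbb K}$, and the joint problem (2) has a solution.*

*Proof:* See Appendix A. ∎

**Remark:** In [1, App. A, item 7], superlinearity is inferred from the fact that $g_k'$ is strictly increasing. But a strictly increasing derivative can be bounded, and then the conclusion itself can fail.

**Proposition III.1.** *Let $\mathbb K=\{1\}$, so that $p_1=1$ and $q_1=0$ in the model of [1]. Take $T=1$, $B=1/2$, $\gamma(t)=1-t$ and $g_1(r)=(\sqrt{1+r^2}-1)/10$. Then Assumption 1 holds, but (2) has no solution.*

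*Proof:* See Appendix B. ∎

## IV. Analysis of the Solution

In this section the seed is given and Assumption 2 is not imposed. The results apply in particular to the control in any solution of (2).

### A. A Necessary and Sufficient Condition

**Lemma IV.1.** *An admissible control $u$ is optimal for the given seed if and only if $u\ge0$ and, for every $k$ and almost every $t$,*
$$u_k(t)\ \text{ maximizes }\ r\mapsto\gamma(t)m_k(t)r-g_k(r)\ \text{ over }\mathbb R. \tag{9}$$

*Proof:* See Appendix C. ∎

### B. Structural and Uniqueness Results

**Theorem IV.1.** *Let Assumption 1 hold, and let $u$ be optimal for a given seed.*

*(i) If $\gamma$ is non-increasing, then each $u_k$ is non-increasing outside a null set of times.*

*(ii) If $g_k(r)=c_kr^2$ with $c_k>0$, both $\beta$ and $\gamma$ are non-increasing, and $\gamma$ is convex, then each $u_k$ agrees almost everywhere with the convex function $\gamma m_k/(2c_k)$.*

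*Proof:* See Appendix C. ∎

For quadratic costs, the optimality system of [1] consists of (1), the adjoint equations
$$\dot\lambda_k=\Big(\beta k\sum_lq_li_l+\gamma u_k\Big)\lambda_k-\beta q_k\sum_jj\lambda_js_j,\qquad\lambda_k(T)=p_k, \tag{10}$$
and the relations
$$u_k=\gamma\lambda_ks_k/(2c_k). \tag{11}$$

**Theorem IV.2.** *Under Assumption 1, each seed has at most one optimal control. If $g_k(r)=c_kr^2$ with $c_k>0$, then for each seed the system (1), (10), (11) has exactly one absolutely continuous solution $(i,\lambda)$, and its control is the optimal one.*

*Proof:* See Appendix D. ∎

**Remark:** In contrast to [1, Thm. IV.3], none of $T$, $\beta$, $\gamma$ or $1/c_k$ needs to be small. We make no claim that the optimal seed is unique.

## V. Conclusion

For fixed seeds, the campaigning problem of Kandhway and Kuri is a strictly concave maximization over non-negative controls. Inequality (8) expresses this concavity and also controls the dependence on the seeds. Under a growth condition on the costs, which cannot simply be dropped, it proves the existence of an optimal campaign by a Cauchy argument. For given seeds it also characterizes the optimal control, and the structural and uniqueness results follow from that characterization.

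## References

[1] K. Kandhway and J. Kuri, "Optimal resource allocation over time and degree classes for maximizing information dissemination in social networks," arXiv:1601.06059, 2016.

[2] W. H. Fleming and R. W. Rishel, *Deterministic and Stochastic Optimal Control*. Springer, 1975.

[3] K. Kandhway and J. Kuri, "Using node centrality and optimal control to maximize information diffusion in social networks," arXiv:1602.01003, 2016.

[4] K. Kandhway and J. Kuri, "How to run a campaign: Optimal control of SIS and SIR information epidemics," arXiv:1401.6702, 2014.

[5] D. Horsky and L. S. Simon, "Advertising and the diffusion of new products," *Marketing Science*, vol. 2, no. 1, 1983.

[6] G. Fibich and A. Golan, "Optimal promotions of new products on networks," arXiv:2504.06967, 2025.

[7] K. Soga, "A remark on Tonelli's calculus of variations," arXiv:2205.07676, 2022.

[8] M. E. J. Newman, *Networks: An Introduction*. Oxford University Press, 2010.

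[9] C.-H. Lee, S. Tenneti and D. Y. Eun, "Transient dynamics of epidemic spreading and its mitigation on large networks," arXiv:1903.00167, 2019.

[10] A. Rantzer and B. Bernhardsson, "Control of convex-monotone systems," in *Proc. IEEE Conference on Decision and Control*, 2014.

[11] K. J. Kircher and K. M. Zhang, "Convexity and monotonicity in nonlinear optimal control under uncertainty," arXiv:1904.00987, 2019.

[12] O. L. Mangasarian, "Sufficient conditions for the optimal control of nonlinear systems," *SIAM Journal on Control*, vol. 4, 1966.

[13] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[14] A. Visintin, "Strong convergence results related to strict convexity," *Communications in Partial Differential Equations*, vol. 9, 1984.

## Appendix A. Proof of Theorem III.1: Existence

***Proof of Lemma III.1:*** Put $z_k=\tilde x_k-x_k$, so that $z_k(0)=0$. By (3) and $1-e^{-z}\le z$,
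$$\tilde i_k-i_k=s_k(1-e^{-z_k})+(\tilde i_{0k}-i_{0k})e^{-\tilde x_k}\le s_kz_k+\delta. \tag{12}$$
Here we used that either $\delta=0$ or $\tilde x_k\ge0$. From the definitions,
$$\dot m_k=-\beta wq_ks_k,\qquad\dot z_k=\beta k\sum_lq_l(\tilde i_l-i_l)+\gamma(\tilde u_k-u_k).$$
Using (6) and then (12), we obtain
$$\begin{aligned}\frac d{dt}\sum_km_kz_k&=\beta w\sum_kq_k(\tilde i_k-i_k-s_kz_k)+\gamma\sum_km_k(\tilde u_k-u_k)\\&\le\beta w\delta+\gamma\sum_km_k(\tilde u_k-u_k).\end{aligned}$$
At $t=T$, (12) shows that the left side of (8) is at most $\sum_km_k(T)z_k(T)+\delta$. Integrating the last display and using $1+\int\beta w\,dt\le L$ gives (8). ∎

***Proof of Theorem III.1:*** Let $U_M$ be the set of measurable controls with values in $[0,M]^{\mathbb K}$. By Lemma II.1, they are admissible with every seed.

*1) It suffices to consider $U_M$.* Given an admissible $(\tilde u,i_0)$, let $u_k=\min\{\max\{\tilde u_k,0\},M\}$, and take $(u,i_0)$ as the base pair. At every time,
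$$\gamma m_k(\tilde u_k-u_k)\le g_k(\tilde u_k)-g_k(u_k).$$
Indeed, both sides vanish where $0\le\tilde u_k\le M$. Where $\tilde u_k<0$, the left side is non-positive and the right side is positive. Where $\tilde u_k>M$, convexity, Assumption 2 and (7) give
$$\frac{g_k(\tilde u_k)-g_k(M)}{\tilde u_k-M}\ge\frac{g_k(M)}M\ge\gamma_ML\ge\gamma m_k .$$
So (8) yields $J(\tilde u,i_0)\le J(u,i_0)$. The supremum $V(i_0)$ of $J(\cdot,i_0)$ over all admissible controls thus equals its supremum over $U_M$, and it lies in $[0,1]$.

*2) Each seed has an optimal control.* Fix the seed and drop it from the notation. Let $u,\tilde u\ge0$ be admissible, with midpoint $\bar u$. Apply (8) with base $\bar u$, once to $u$ and once to $\tilde u$, and add. The linear terms cancel, leaving $R(u)+R(\tilde u)\le2R(\bar u)$. With
$$\Delta_k(a,b)=g_k(a)+g_k(b)-2g_k\Big(\frac{a+b}2\Big)\ge0,$$
this becomes
$$\sum_k\int\Delta_k(u_k,\tilde u_k)\,dt\le2J(\bar u)-J(u)-J(\tilde u). \tag{13}$$

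Let $0<\varepsilon<M$. By continuity and strict convexity, all the $\Delta_k$ are at least some $\eta>0$ on the compact set $\{(a,b)\in[0,M]^2:|a-b|\ge\varepsilon\}$. Hence $|a-b|\le\varepsilon+(M/\eta)\Delta_k(a,b)$ on $[0,M]^2$. Choose $u^n\in U_M$ with $J(u^n)\to V$. By (13),
$$\sum_k\|u^n_k-u^j_k\|_{L^1}\le|\mathbb K|T\varepsilon+\frac M\eta\big(2V-J(u^n)-J(u^j)\big).$$
So $(u^n)$ is Cauchy in $L^1$, with a limit $u^*\in U_M$. The costs $g_k$ are Lipschitz on $[0,M]$, so $C(u^n)\to C(u^*)$. By (7) and (8) with base $u^*$, we have $\limsup R(u^n)\le R(u^*)$. Therefore $J(u^*)=V$.

*3) There is a best seed.* Taking $\tilde u=u\in U_M$ in (8) shows that $V$ is $L$-Lipschitz. It therefore attains its maximum on the non-empty compact set $\{i_0\in[0,1]^{\mathbb K}:\sum p_ki_{0k}=B\}$. A maximizing seed, with its optimal control from step 2, solves (2). ∎

## Appendix B. Proof of Proposition III.1: Non-Existence

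The budget forces $i_{01}=1/2$. Every integrable control is admissible, and
$$J(u)=1-\tfrac12e^{-v}-\int_0^1g_1(u)\,dt,\qquad v=\int_0^1(1-t)u\,dt .$$
Suppose that $u$ is optimal. Since $g_1'$ is bounded, we may differentiate $J$ in every bounded direction. This gives, almost everywhere,
$$\frac{u(t)}{\sqrt{1+u(t)^2}}=5e^{-v}(1-t).$$
The left side is less than $1$, so times near $0$ force $5e^{-v}\le1$. The same equation then gives $u(t)\le(1-t)/\sqrt{1-(1-t)^2}$, and hence
$$v\le\int_0^1\frac{y^2}{\sqrt{1-y^2}}\,dy=\frac\pi4<1 .$$
Thus $5e^{-v}>5/e>1$, a contradiction. ∎

## Appendix C. Proof of Theorem IV.1: Structure

***Proof of Lemma IV.1:*** If $u\ge0$ satisfies (9), then (8) gives $J(\tilde u)\le J(u)$ for every admissible $\tilde u$.

Conversely, let $u$ be optimal. Applying (8) with the positive part $u^+$ as base gives
$$0\le J(u)-J(u^+)\le-\sum_k\int_{\{u_k<0\}}g_k(u_k)\,dt,$$
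so $u\ge0$.

Let $\hat u\ge0$ have finite cost. For $0<\varepsilon<1$, put $u^\varepsilon=u+\varepsilon(\hat u-u)$, with weights $m_k^\varepsilon$. We use in turn (8) with base $u^\varepsilon$, the optimality of $u$, and the convexity of $C$:
$$\begin{aligned}\varepsilon\sum_k\int\gamma m_k^\varepsilon(\hat u_k-u_k)\,dt&\le R(u^\varepsilon)-R(u)\\&\le C(u^\varepsilon)-C(u)\le\varepsilon\big(C(\hat u)-C(u)\big).\end{aligned}$$
As $\varepsilon\to0$, the functions $v_k^\varepsilon$ converge uniformly to $v_k$. Gronwall's inequality in (4) gives $\theta^\varepsilon\to\theta$ uniformly, and then $m_k^\varepsilon\to m_k$ uniformly by (3) and (5). Dividing by $\varepsilon$ and passing to the limit,
$$\sum_k\int\big(\gamma m_k\hat u_k-g_k(\hat u_k)\big)dt\le\sum_k\int\big(\gamma m_ku_k-g_k(u_k)\big)dt. \tag{14}$$

Fix $k$ and a rational $r\ge0$. Let $E$ be the set of times at which $r$ gives a strictly larger value in (9) than $u_k(t)$ does. Obtain $\hat u$ from $u$ by setting its $k$th component equal to $r$ on $E$. Then (14) shows that $E$ is null. Taking the union over these $r$ and using continuity in $r$, we see that $u_k(t)$ is a maximizer over $[0,\infty)$ for almost every $t$. A negative $r$ does worse than $r=0$, so (9) follows. ∎

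***Proof of Theorem IV.1(i):*** By (5), $m_k$ is non-negative and non-increasing, and hence so is $y=\gamma m_k$. Suppose that (9) holds at $t_1<t_2$ and that $a=u_k(t_1)<b=u_k(t_2)$. The maximizer in (9) is unique by strict convexity, so
$$y(t_1)(b-a)<g_k(b)-g_k(a)<y(t_2)(b-a).$$
This contradicts $y(t_1)\ge y(t_2)$. ∎

***Proof of Theorem IV.1(ii):*** Condition (9) reads $u_k=\gamma m_k/(2c_k)$. The function $-\dot m_k=\beta wq_ks_k$ is a product of non-negative, non-increasing functions, so $m_k$ is convex.

It remains to check that $\gamma m_k$ is convex. Let $\gamma_1,\gamma_2$ and $\mu_1,\mu_2$ be the values of $\gamma$ and $m_k$ at times $t_1,t_2$, and let $0\le\alpha\le1$. Both functions are non-negative and convex, so their product at $\alpha t_1+(1-\alpha)t_2$ is at most
$$\begin{aligned}&\big(\alpha\gamma_1+(1-\alpha)\gamma_2\big)\big(\alpha\mu_1+(1-\alpha)\mu_2\big)\\&\qquad=\alpha\gamma_1\mu_1+(1-\alpha)\gamma_2\mu_2-\alpha(1-\alpha)(\gamma_1-\gamma_2)(\mu_1-\mu_2).\end{aligned}$$
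Both are non-increasing, so $(\gamma_1-\gamma_2)(\mu_1-\mu_2)\ge0$. This proves convexity. ∎

## Appendix D. Proof of Theorem IV.2: Uniqueness

Two optimal controls for the same seed are non-negative by Lemma IV.1. For them the right side of (13) is non-positive, so strict convexity makes them equal almost everywhere.

Now let the costs be quadratic. For any admissible control, the linear system (10) has a unique solution. By (1) and (10), the products $\mu_k=\lambda_ks_k$ satisfy
$$\dot\mu_k=-\beta q_ks_k\sum_jj\mu_j,\qquad\mu_k(T)=p_ks_k(T).$$
By (5) and (6), the $m_k$ solve the same linear system. Hence $\lambda_ks_k=m_k\ge0$.

Any solution of (1), (10), (11) has a bounded, and therefore admissible, control. So these solutions correspond exactly to the admissible controls with $u_k=\gamma m_k/(2c_k)$. Such controls are non-negative, and by Lemma IV.1 they are precisely the optimal ones. Quadratic costs satisfy Assumption 2, so an optimal control exists by Theorem III.1, and we have just shown that it is unique. ∎
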